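# On inverted cone constraints and the limits of SDP-SOCP source localization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex relaxations for time difference of arrival (TDOA) localization can miss the source even when the data are exact. The second order cone (SOCP) relaxation is exact only in the convex hull of the microphones. The mixed SDP-SOCP relaxation of Gao, Yiu, Nordholm and Ye is exact only in a bounded region around that hull. We ask how far these regions can be enlarged, for exact data, by convex constraints on the range variables that depend on the array alone. We construct cone constraints by inversion about each microphone and determine the region they localize. With them, the mixed model localizes every source in the plane for every uniform circular array of at least four microphones. In any dimension $d\ge2$, it localizes every source for a spherical array whose centroid is the centre and whose covering angle is at most $45^\circ$. We then prove three limits in the plane that hold for all constraints of the above kind. The angle $45^\circ$ cannot be increased. For three microphones, our constraints are the strongest possible. For four microphones, a strengthened SOCP model can localize every source for exactly two arrays up to similarity, and our constraints succeed for both.

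## I. Introduction

Locating a speaker from the signals of a microphone array is a basic task in acoustic signal processing. Once the TDOAs are known, the task is to intersect hyperboloids. A common convex approach introduces one range variable per microphone. The TDOAs then become linear equations, and the nonconvex relation between ranges and position is replaced by a convex one.

The simplest such relaxation is a second order cone program, whose solution is confined to the convex hull of the array [1], [2]. Gao, Yiu, Nordholm and Ye [3] combined it with a semi-definite relaxation. For triangular arrays, under additional conditions, they showed that the mixed model is also exact in a fan-shaped region in front of the array. Sources beyond that region need a separate algebraic correction.

Other methods reach distant sources by squaring the TDOA equations, so that the measurements become coefficients of the model [4], [5], [6]. With exact data the problem even has a closed-form solution, and its ambiguities are well understood [7], [8], [9]. Our question concerns the relaxations of [3] themselves. If their objectives are kept and the data enter only through the linear equations, how much can be gained from a better convex description of the ranges?

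We answer with a construction and with limits that it meets. The construction adds $m^2$ small cone constraints for $m$ microphones. Throughout, the TDOAs are exact and the array spans the space.

1. The strengthened SOCP model localizes exactly the union of the convex hull and $m$ inverted convex hulls (Theorem 2).
2. For three microphones in the plane, the constraints describe the closed convex hull of all range vectors. No other convex constraint on the ranges enlarges the region of either model (Theorems 1 and 3).
3. The strengthened mixed model localizes all of $\mathbb R^d$ if the microphones lie on a sphere centred at their centroid and have covering angle at most $45^\circ$ (Theorem 4). In the plane this angle is sharp, whatever convex constraints on the ranges are used (Theorem 5).
4. With four microphones in the plane, the SOCP model can be strengthened to localize every source for just two shapes: an equilateral triangle with its centre, and a rhombus with an angle of $60^\circ$ (Theorem 6).

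Apart from [3], the closest earlier work is [10]. It describes the convex hull of the range vectors of three receivers geometrically, using a Kummer surface and the triangle and Ptolemy inequalities. What we add in that case is a cone representation and its consequences for localization. Our tools are classical. Inversion is the standard route to Ptolemy's inequality, and the passage from empty balls to inscribed polytopes is due to Brown [11]. Grouping valid inequalities by their single negative coefficient parallels the treatment of signomials in [12].

Section II presents the models and Section III derives their localizable regions. Section IV treats arrays that localize every source, and Section V gives examples. The longer proofs are collected in the appendix.

## II. Formulation and convex relaxation models

Let $d\ge 2$, and let $a_1,\dots,a_m\in\mathbb R^d$ be distinct microphones that do not lie in a hyperplane. Denote their centroid by $p$ and their convex hull by $H_0$. Put $r_i(x)=\|x-a_i\|$ and $r(x)=(r_1(x),\dots,r_m(x))$. For the true source $s$ we abbreviate $r_i=r_i(s)$ and $r=r(s)$.

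With sound speed $c_0$, the exact TDOAs satisfy $c_0\tau_{ij}=r_i-r_j$. Hence the constraints
$$\beta_i-\beta_j=c_0\tau_{ij},\qquad i,j=1,\dots,m, \tag{1}$$
say that $\beta=r-\lambda\mathbf 1$ for some real $\lambda$.

### A. SOCP Relaxation Model and Its Strengthenings

A *range relaxation* is a closed convex set $K\subset\mathbb R^m$ that contains $r(x)$ for every $x\in\mathbb R^d$. It may be described with any number of auxiliary variables and need not be tractable. Consider
$$\min\ \sum_i\beta_i\quad\text{s.t. (1) and }\beta\in K. \tag{2}$$
The SOCP model of [3] is the case
$$K_0=\{\beta:\ \text{some }x\text{ satisfies }\|x-a_i\|\le\beta_i\text{ for all }i\}.$$

The localizable region $L_S(K)$ is the set of sources for which $\beta=r$ solves (2). Thus
$$s\in L_S(K)\iff r-\lambda\mathbf 1\notin K\ \text{ for all }\lambda>0. \tag{3}$$
Such a source is recovered from the linear equations $\|x-a_i\|^2-\|x-a_1\|^2=\beta_i^2-\beta_1^2$.

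### B. Mixed SDP-SOCP Relaxation Model and Its Strengthenings

Given a range relaxation $K$, consider
$$\begin{aligned}\min\ &\sum_i\alpha_i\\ \text{s.t. }&(1),\quad \|x-a_i\|\le\beta_i,\quad \alpha_i=y-2a_i^Tx+\|a_i\|^2,\\ &\alpha_i\ge\beta_i^2,\quad y\ge\|x\|^2,\quad \beta\in K.\end{aligned} \tag{4}$$
For $K=K_0$ this is the mixed model in [3, eq. (16)]. The minimum is attained because the sublevel sets are compact. Let $L_M(K)$ be the set of sources for which every optimal solution has $x=s$.

The true point is feasible with value $\sum r_i^2$, and every feasible point with $x=s$ has at least this value. Consequently, making $K$ smaller never shrinks $L_M(K)$. By (3), the same holds for $L_S(K)$.

### C. Inverted Cone Constraints

For $i\ne k$ write $a_i-a_k=\ell_{ik}e_{ik}$, with $\ell_{ik}>0$ and $\|e_{ik}\|=1$. Expanding the squares shows that
$$\|a_k+tu-a_i\|=\|\ell_{ik}u-te_{ik}\|\qquad\text{whenever }\|u\|=1. \tag{5}$$
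The left side contains the product of a range and a direction. The right side is jointly convex in the two.

Let $K_k$ be the set of $\beta$ with $\beta_k\ge0$ for which some $u_k\in\mathbb R^d$ satisfies
$$\|u_k\|\le1,\qquad \|\ell_{ik}u_k-\beta_ke_{ik}\|\le\beta_i\quad(i\ne k). \tag{6}$$
This set is closed and convex. It contains $r(x)$, by (5) with $x=a_k+r_k(x)u_k$. Our range relaxation is
$$K_*=K_0\cap K_1\cap\dots\cap K_m.$$
It adds $md$ variables and $m^2$ second order cones of dimension $d+1$ to either model. None of them involves the measurements.

## III. Speaker localizable region

We begin with a first-order test for the mixed model. It uses the following system in an unknown $v\in\mathbb R^d$:
$$(a_i-p)^Tv<r_i\le(a_i-s)^Tv,\qquad i=1,\dots,m. \tag{7}$$

**Lemma 1.** *For every range relaxation $K$, we have $L_S(K)\subset L_M(K)$. If $s\notin L_S(K)$ and $s$ is not a microphone, then $s\in L_M(K)$ if and only if (7) has no solution.*

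*Proof.* See the appendix. □

### A. A Representation Theorem for the Inverted Cones

**Theorem 1** (Representation theorem). *Suppose that $\nu_0+\sum_i\nu_ir_i(x)\ge0$ for all $x$. Suppose also that, among $\nu_0,\dots,\nu_m$, at most one is negative or at most two are positive. Then $\nu_0+\sum_i\nu_i\beta_i\ge0$ on $K_*$.*

*In particular, for three microphones in the plane, $K_*$ is the closed convex hull of $\{r(x):x\in\mathbb R^2\}$.*

*Proof.* See the appendix. □

### B. A Characterization Theorem

Let $I_k(x)=(x-a_k)/\|x-a_k\|^2$. Define the *inverted hull* at $a_k$ by
$$H_k=\big\{x\ne a_k:\ I_k(x)\in\operatorname{conv}\big(\{0\}\cup\{I_k(a_i):i\ne k\}\big)\big\}.$$
Each of $H_1,\dots,H_m$ is unbounded, and none shrinks when a microphone is added.

**Theorem 2** (Characterization theorem). *We have $L_S(K_0)=H_0$ and*
$$L_S(K_*)=H_0\cup H_1\cup\dots\cup H_m.$$
*For $k\ge1$, a point $s\ne a_k$ lies outside $H_k$ if and only if some open ball contains $s$, contains no microphone, and has $a_k$ on its boundary.*

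*Proof.* See the appendix. □

The first equality is the known convex hull restriction. It gives a simple bound for the original mixed model.

**Corollary 1.** *Let $\rho=\max_i\|a_i-p\|$. If $\|s-p\|\ge\sqrt2\,\rho$, then $s\notin L_M(K_0)$.*

*Proof.* Put $R=\|s-p\|$ and $v=(p-s)/\sqrt{R^2-\rho^2}$. Then
$$2(a_i-s)^T(p-s)\ge r_i^2+R^2-\rho^2\ge2r_i\sqrt{R^2-\rho^2},$$
which is the right half of (7). The left half is clear if $(a_i-p)^Tv\le0$. Otherwise $r_i>R\ge\rho\|v\|\ge(a_i-p)^Tv$. Since $s\notin H_0$, Lemma 1 applies. □

For a vertex $q$ of a polytope $Q$, the *tangent cone* is $q+\operatorname{cone}(Q-q)$. It is the set defined by the facet inequalities that are tight at $q$.

**Corollary 2.** *Suppose that a Möbius transformation, followed by inverse stereographic projection, carries $a_1,\dots,a_m,\infty$ to the vertices of a polytope $Q$ inscribed in the sphere $S^d$. If the tangent cones of $Q$ cover $S^d$, then $L_S(K_*)=\mathbb R^d$.*

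*Proof.* Let $s\notin L_S(K_*)$. Take the $m$ balls from Theorem 2, together with an open half-space that contains $s$ and misses $H_0$. Their images are open spherical caps. So for each vertex $q$ there is an affine function that vanishes at $q$, is nonpositive on $Q$, and is positive at the image of $s$. That image lies in no tangent cone. □

We can now settle how far the triangular case of [3] can be improved. Let $W_k$ be the closed, unbounded angular region with apex $a_k$ spanned by the triangle. Put $W=W_1\cup W_2\cup W_3$, and let $D$ be the open circumscribed disc.

**Theorem 3.** *Let $d=2$ and $m=3$.*

*(a) $L_S(K_*)=H_0\cup(W\setminus D)$. Every range relaxation $K$ satisfies $L_S(K)\subset L_S(K_*)$ and $L_M(K)\subset L_M(K_*)$.*

*(b) Every $s\notin W$ has the same TDOAs as a point that is strictly closer to all three microphones. Hence $W\setminus D\subset L_M(K_*)\subset W$.*

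*(c) For an equilateral triangle, $L_M(K_*)=W$.*

*Proof.* See the appendix. □

The ambiguity in (b) is the known one [7], [8]; we include a short proof. It shows that, for the equilateral triangle, the strengthened model localizes as many sources as minimizing $\sum\|x-a_i\|^2$ over the exact nonconvex TDOA equations.

## IV. Arrays that localize every source

### A. Circular and Spherical Arrays

The *covering angle* of an array on a sphere is the largest angular distance from a point of the sphere to its nearest microphone.

**Theorem 4.** *Suppose that the microphones lie on a sphere centred at their centroid, with covering angle at most $45^\circ$. Then $L_M(K_*)=\mathbb R^d$. In particular, this holds in the plane for every regular polygon with $m\ge4$ vertices.*

*Proof.* We may take the unit sphere, so that $p=0$. Put $h=1/\sqrt2$. The hypothesis says that
$$\max_i a_i^Te\ge h\quad\text{for every unit vector }e. \tag{8}$$

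*Case 1: $\|s\|\ge1$.* Choose $a_k$ at an angle of at least $135^\circ$ from $s$. We claim that $s\in H_k$.

If not, write the ball of Theorem 2 as $\{x:g(x)>0\}$, where $g(x)+\|x\|^2$ is affine. The affine function $\psi(x)=g(x)+\|x\|^2-1$ satisfies
$$\psi(a_k)=0,\qquad\psi(a_i)\le0,\qquad\psi(s)>0.$$
It is therefore a positive multiple of $n^T(x-a_k)$ for a unit vector $n$, and $n^Ta_k=\max_in^Ta_i\ge h$. Thus $n$ is within $45^\circ$ of $a_k$, which forces $n^Ts\le0$. This gives $\psi(s)<0$, a contradiction. So $s\in H_k\subset L_M(K_*)$.

*Case 2: $\|s\|<1$.* By Lemma 1 it suffices to show that (7) has no solution. Suppose that $v$ is one. Then $\|v\|\ge1$, so we can write $v=e/\cos\varphi$ with $\|e\|=1$ and $0\le\varphi<\pi/2$.

By (8), $H_0$ contains the ball of radius $h$ about $0$. Hence $he$ is a convex combination $\sum\mu_ia_i$. The left half of (7) gives
$$\frac h{\cos\varphi}<\sum\mu_ir_i\le\Big(\sum\mu_ir_i^2\Big)^{1/2}=\big(1+\|s\|^2-2he^Ts\big)^{1/2}\le\sqrt{2+\sqrt2}=2\cos\frac\pi8 .$$
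Since $h=2\sin\frac\pi8\cos\frac\pi8$, we obtain $\varphi<3\pi/8$.

The right half of (7) says that every $a_i-s$ makes an angle of at most $\varphi$ with $e$. Choose $t>0$ so that $s'=s-te$ is a unit vector. Then $a_i-s'=(a_i-s)+te$ is nonzero, and its direction $u_i$ also makes an angle of at most $\varphi$ with $e$.

For a unit vector $u$, let $R_u=I-2uu^T$. Because $\|a_i\|=\|s'\|$, we have $a_i=R_{u_i}s'$. With $c=R_es'$, this reads $a_i=R_{u_i}R_ec$. The product $R_{u_i}R_e$ rotates a plane through an angle of at most $2\varphi$ and fixes its orthogonal complement. So every microphone is within the angle $2\varphi<3\pi/4$ of $c$. No microphone is then within $\pi/4$ of $-c$, contradicting (8). □

The inverted cones thus handle the exterior of the sphere, while the mixed model of [3] handles the interior.

### B. Limits for All Range Relaxations

From here to the end of the section, $d=2$ and $m=4$. Identify the plane with $\mathbb C$.

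Let $P$ be a set of five points of $\mathbb C\cup\{\infty\}$. Call a point $s\notin P$ *elliptic for $P$* if a Möbius transformation that sends $s$ to $\infty$ places $P$ on an ellipse. Any two such transformations differ by a similarity. The notion is therefore well defined, and it is preserved when one Möbius transformation is applied to both $s$ and $P$.

**Lemma 2.** *If $s$ is elliptic for $\{a_1,\dots,a_4,\infty\}$, then $r(s)$ is an interior point of every range relaxation $K$. In particular, $s\notin L_S(K)$.*

**Lemma 3.** *Let $P$ consist of $\infty$ and the vertices of a strictly convex quadrilateral.*

*(a) If the vertices are $(\pm\cos\theta,\pm\sin\theta)$ with $0<\theta<\pi/2$, then $(t,0)$ is elliptic for $P$ whenever $\cos\theta<t<1$.*

*(b) If the quadrilateral is not a parallelogram, then some point is elliptic for $P$.*

Both lemmas are proved in the appendix. They show first that the angle in Theorem 4 is sharp in the plane.

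**Theorem 5.** *Let $45^\circ<\theta<90^\circ$. The circular array $(\pm\cos\theta,\pm\sin\theta)$ has centroid $0$ and covering angle $\theta$. For all $t<1$ sufficiently close to $1$, the source $(t,0)$ lies outside $L_M(K)$ for every range relaxation $K$.*

*Proof.* By Lemmas 1, 2 and 3(a), it suffices to solve (7). Put
$$\delta_\pm=t\pm\cos\theta,\qquad r_\pm=(\delta_\pm^2+\sin^2\theta)^{1/2},\qquad v=(-r_-/\delta_-,\,0).$$
The right half of (7) holds because $\delta_+/r_+\ge\delta_-/r_-$. The left half is trivial for the two nearer microphones. For the other two it reads $r_-\cos\theta<\delta_-r_+$. At $t=1$ this inequality reduces to $\cos\theta<\sin\theta$, so it holds for $t$ near $1$. □

By Theorem 3(b), three microphones never localize the whole plane. For model (2), the case of four has a complete answer.

**Theorem 6.** *For four non-collinear microphones in the plane, the following are equivalent.*

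1. *$L_S(K)=\mathbb R^2$ for some range relaxation $K$.*
2. *$L_S(K_*)=\mathbb R^2$.*
3. *The array is an equilateral triangle with its centre, or a rhombus with an angle of $60^\circ$.*

*Proof.* See the appendix. □

## V. Examples and applications

The following examples are consequences of the theorems, not simulations.

First take the microphones $(-1,0),(0,-1),(1,0)$ and the source $(0.8,2.8)$. Table II of [3] reports errors between $2.50$ and $2.86$ for four relaxations before error correction. Inversion about $a_k=(0,-1)$ gives
$$I_k(s)=\tfrac{115}{377}\,I_k\big((1,0)\big)+\tfrac{75}{377}\,I_k\big((-1,0)\big).$$
The coefficients are positive and sum to less than one, so $s\in H_k$. With the constraints (6), both models localize this source exactly.

Next, Table I records whether the whole plane is localized for several arrays of four microphones. The square needs both ingredients. The mixed model alone fails by Corollary 1, and range constraints alone fail by Theorem 6.

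| Array | Model (2) | Model (4) |
|---|---|---|
| Equilateral triangle with centre | yes, with $K_*$ | yes, with $K_*$ |
| $60^\circ$ rhombus | yes, with $K_*$ | yes, with $K_*$ |
| Square | no, for every $K$ | yes, with $K_*$ |
| Any other rectangle | no, for every $K$ | no, for every $K$ |

TABLE I

Finally, consider $d=3$. The regular icosahedron and dodecahedron have covering angle about $37.4^\circ$, so Theorem 4 applies to both.

Seven microphones already suffice, even for model (2). Place them at the origin and at the points $\pm1$ of the three coordinate axes. Together with $\infty$, they lift to the vertices of the polytope $\sum_{i=1}^4|\xi_i|\le1$. Given $\xi\in S^3$, choose $j$ with $|\xi_j|\ge1/2$. Then
$$\sum_{i\ne j}|\xi_i|-|\xi_j|\le2-2|\xi_j|\le1.$$
So $\xi$ lies in the tangent cone at the vertex whose $j$th coordinate is $-\operatorname{sign}\xi_j$. Corollary 2 gives $L_S(K_*)=\mathbb R^3$.

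## VI. Conclusion

For exact TDOAs, the inverted cones turn the bounded localizable region of the mixed model into the whole plane for uniform circular arrays with $m\ge4$. In three planar settings, no convex constraints on the ranges can do better: the region for three microphones, the $45^\circ$ threshold, and the list of four-microphone arrays for model (2).

These limits do not cover other objectives, constraints that depend on the measurements, or new constraints that couple $\beta$ with $x$ and $y$. We have not analysed noisy data. We also leave open whether fewer than seven microphones can suffice for model (2) in $\mathbb R^3$.

## Appendix

### Proof of Lemma 1

For a feasible point of (4), write $\beta=r-\lambda\mathbf 1$, $\delta=x-s$ and $\gamma=y-2s^Tx+\|s\|^2$. Then
$$\alpha_i=r_i^2+\gamma-2(a_i-s)^T\delta. \tag{9}$$
At an optimal point $\sum\alpha_i\le\sum r_i^2$, that is, $\gamma\le2(p-s)^T\delta$.

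Suppose that $\lambda\le0$ at an optimal point. Then $\alpha_i\ge\beta_i^2\ge r_i^2$, so $\alpha_i=r_i^2$ for all $i$. Since the microphones span the space, (9) gives $\delta=0$. By (3), this proves $L_S(K)\subset L_M(K)$.

Now let $s$ not be a microphone. Projecting $a_i-x$ on the direction of $a_i-s$ shows that
$$\|x-a_i\|\le r_i-\lambda\ \Longrightarrow\ (a_i-s)^T\delta\ge\lambda r_i. \tag{10}$$
If $\lambda>0$ at an optimal point, then $\alpha_i\ge\beta_i^2>r_i^2-2\lambda r_i$. With (9) and the bound on $\gamma$, this gives $(a_i-p)^T\delta<\lambda r_i$. So $v=\delta/\lambda$ solves (7). Hence, if (7) has no solution, then $s\in L_M(K)$.

Conversely, let $s\notin L_S(K)$ and let $v$ solve (7). Multiplying $v$ by a number slightly larger than one makes all the inequalities strict. Choose $\eta>0$ smaller than every $r_i-(a_i-p)^Tv$. For $\lambda>0$ set
$$\beta=r-\lambda\mathbf 1,\qquad\delta=\lambda v,\qquad\gamma=2\lambda\big((p-s)^Tv-\eta\big).$$
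Then
$$\begin{aligned}\alpha_i-\beta_i^2&=2\lambda\big(r_i-(a_i-p)^Tv-\eta\big)-\lambda^2,\\ \beta_i^2-\|x-a_i\|^2&=2\lambda\big((a_i-s)^Tv-r_i\big)+\lambda^2(1-\|v\|^2).\end{aligned}$$
For small $\lambda$ both expressions are positive, and so is their sum $y-\|x\|^2$. For small $\lambda$ we also have $\beta_i>0$, and $\beta\in K$ by (3) and convexity. The point is therefore feasible, with value $\sum r_i^2-2m\lambda\eta$. So no optimal solution has $x=s$. □

### Proof of Theorem 1

Put $f(x)=\nu_0+\sum\nu_ir_i(x)$, and let $\beta\in K_*$.

*At most one negative coefficient.* If $\nu_1,\dots,\nu_m\ge0$, take $x$ from the definition of $K_0$. Then $\nu_0+\sum\nu_i\beta_i\ge f(x)\ge0$.

Otherwise let $\nu_k$, with $k\ge1$, be the negative coefficient. For $u\ne0$ put $x=a_k+\beta_ku/\|u\|^2$. Expanding squares gives $\|u\|r_k(x)=\beta_k$ and $\|u\|r_i(x)=\|\ell_{ik}u-\beta_ke_{ik}\|$ for $i\ne k$. Therefore
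$$\nu_0\|u\|+\nu_k\beta_k+\sum_{i\ne k}\nu_i\|\ell_{ik}u-\beta_ke_{ik}\|=\|u\|f(x)\ge0.$$
By continuity, the left side is also nonnegative at $u=0$. Take $u=u_k$ and apply (6).

*At most two positive coefficients.* Extend the notation by $\beta_0=1$, by $\ell_{0i}=\ell_{i0}=1$ for $i\ge1$, and by $\ell_{ii}=0$ for $i\ge0$. For distinct $i,j,k\in\{0,\dots,m\}$ consider
$$\ell_{ij}\beta_k\le\ell_{jk}\beta_i+\ell_{ik}\beta_j. \tag{11}$$
For $\beta=r(x)$ this is a triangle inequality if one index is $0$, and Ptolemy's inequality otherwise. It has one negative coefficient, so it holds on $K_*$.

Choose $i\ne j$ so that $\nu_k\le0$ for all other $k$. By (11),
$$\ell_{ij}\sum_{k=0}^m\nu_k\beta_k\ge\beta_iF_j+\beta_jF_i,\qquad\text{where }F_j=\sum_{k=0}^m\nu_k\ell_{jk}.$$
Here $F_j=f(a_j)\ge0$ for $j\ge1$, and $F_0=\lim_{\|x\|\to\infty}f(x)/\|x\|\ge0$. Since $\beta\ge0$, the claim follows.

When $m=3$ there are four coefficients, so one of the two cases always occurs. Thus $K_*$ lies in every closed half-space that contains all $r(x)$. Being a range relaxation, it equals their closed convex hull. □

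### Proof of Theorem 2

A microphone lies in $H_0$, and it lies in $L_S(K_0)$ because $\beta\ge0$ on $K_0$. Assume from now on that $s$ is not a microphone.

Each $K_k$ is convex and contains $r$, so (3) gives $L_S(K_*)=\bigcup_{k=0}^mL_S(K_k)$. We show that $s\in L_S(K_k)$ if and only if $s\in H_k$. We use the fact that a point outside the convex hull of a finite set can be moved strictly closer to all points of that set.

*The case $k=0$.* If $s\notin H_0$, this fact gives $s\notin L_S(K_0)$. If $s$ is a convex combination of the microphones, averaging (10) with the same weights gives $\lambda\le0$.

*The case $k\ge1$.* Drop the index $k$ from $\ell_{ik}$, $e_{ik}$ and $u_k$. Put
$$w=\frac{s-a_k}{r_k}=r_kI_k(s),\qquad c_i=\frac{r_ke_i}{\ell_i}=r_kI_k(a_i).$$
For $\beta=r$, the constraints (6) read $\|u\|\le1$ and $\|u-c_i\|\le r_i/\ell_i$. All of them are tight at $u=w$.

If $s\notin H_k$, then $w$ is outside the convex hull of $0$ and the $c_i$. So some $u$ satisfies all these constraints strictly. Then $r$ is interior to $K_k$, and $s\notin L_S(K_k)$.

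If $s\in H_k$, write $w=\sum_{i\ne k}\mu_ic_i$ with $\mu_i\ge0$ and $\mu_0:=1-\sum_{i\ne k}\mu_i\ge0$. Suppose that $\beta=r-\lambda\mathbf 1$ and $u$ satisfy (6) with $\lambda>0$. Project $\ell_iu-\beta_ke_i$ on the unit vector $n_i=(\ell_iw-r_ke_i)/r_i$, and project $u$ on $w$. This gives
$$\lambda(1+n_i^Te_i)+\ell_in_i^T(u-w)\le0,\qquad w^T(u-w)\le0.$$
Multiply these by $\mu_ir_i/\ell_i^2$ and by $\mu_0$, respectively, and add. The terms in $u-w$ cancel, because $\sum\mu_i(w-c_i)+\mu_0w=0$. The remaining terms are nonnegative, so $n_i=-e_i$ whenever $\mu_i>0$.

Since $1=\sum\mu_iw^Tc_i$, some $i$ has $\mu_i>0$ and $w^Te_i>0$. For this $i$ we have $\ell_iw=(r_k-r_i)e_i$. Hence $w=e_i$ and $r_k-r_i=\ell_i$. It follows that
$$\beta_k-\ell_i=\beta_i\ge\|\ell_iu-\beta_ke_i\|\ge\beta_k-\ell_iu^Te_i,$$
which forces $u=e_i=w$.

Now (5) and (6) give $\|s-\lambda w-a_j\|\le\|s-a_j\|-\lambda$ for every $j\ne k$. This is equality in the triangle inequality. So all microphones, including $a_k$, lie on the line $s+\mathbb Rw$. That is impossible, and therefore $s\in L_S(K_k)$.

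*Empty balls.* Let $s\ne a_k$ be arbitrary. By separation, $s\notin H_k$ if and only if some $z$ satisfies $z^TI_k(s)>1\ge z^TI_k(a_i)$ for all $i\ne k$. The set $\{x:z^TI_k(x)>1\}$ is the open ball with centre $a_k+z/2$ and radius $\|z\|/2$. Every open ball with $a_k$ on its boundary has this form. □

### Proof of Theorem 3

(a) The map $I_k$ preserves directions from $a_k$. It sends the circumcircle to the line through the images of the other two microphones, and the exterior of the circle to the side containing $0$. Hence $H_k=W_k\setminus(D\cup\{a_k\})$, and Theorem 2 gives the formula. By Theorem 1, every range relaxation contains $K_*$, which gives the two inclusions.

(b) Let $t_1,t_2,t_3$ be the barycentric coordinates of $s\notin W$. Two of them are negative, say $t_1$ and $t_2$. Then
$$t_3(a_3-s)=|t_1|(a_1-s)+|t_2|(a_2-s).$$
The two vectors on the right are linearly independent, so $c:=-\sum t_ir_i>0$. Affine interpolation at the three microphones gives a vector $v$ with $v^T(a_i-s)=r_i+c$ for all $i$. Thus $\|v\|>1$ and $c\le r_i(\|v\|-1)$.

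Put $\lambda=2c/(\|v\|^2-1)$. Then $0<\lambda\le2r_i/(\|v\|+1)<r_i$, and
$$\|s+\lambda v-a_i\|^2=r_i^2-2\lambda(r_i+c)+\lambda^2\|v\|^2=(r_i-\lambda)^2.$$
So $s+\lambda v$ is the required point. It gives a feasible point of (4) with value below $\sum r_i^2$, and hence $L_M(K_*)\subset W$. The other inclusion follows from (a) and Lemma 1.

(c) Inscribe the triangle in the unit circle centred at $0$. It remains to treat $s\in D\setminus H_0$, say beyond the side $a_1a_2$. Let $A_1,A_2$ be the angles of the triangle $a_1a_2s$ at $a_1,a_2$. Then $A_1+A_2<60^\circ$. With $u_i=(a_i-s)/r_i$, the unit normal $a_3$ of that side is
$$a_3=\frac{u_1\cos A_2+u_2\cos A_1}{\sin(A_1+A_2)}.$$
Note that $(\cos A_1+\cos A_2)/(\sin A_1+\sin A_2)=\cot\frac{A_1+A_2}2>\sqrt3$. If $v$ satisfies the right half of (7), then $u_i^Tv\ge1$, and
$$a_3^Tv\ge\frac{\cos A_1+\cos A_2}{\sin(A_1+A_2)}>\frac{\sqrt3(\sin A_1+\sin A_2)}{\sin(A_1+A_2)}=r_1+r_2\ge r_3.$$
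The last two steps are the law of sines and Ptolemy's inequality. So the left half of (7) fails, and Lemma 1 gives $s\in L_M(K_*)$. □

### Proof of Lemma 2

Put $b_i=(a_i-s)/r_i^2$. The five distinct points $b_1,\dots,b_4,0$ are the complex conjugates of the images of $a_1,\dots,a_4,\infty$ under $z\mapsto1/(z-s)$. They therefore lie on an ellipse $b^TGb=g^Tb$ with $G\succ0$.

Suppose that $r(s)$ is not interior to $K$. A supporting hyperplane gives $\nu\ne0$ such that $s$ minimizes $f=\sum\nu_ir_i(\cdot)$. Put $c_i=\nu_ir_i$ and $M=\sum c_ib_ib_i^T$, and let $J$ be the rotation by $90^\circ$. Then
$$\nabla f(s)=-\sum c_ib_i=0,\qquad\nabla^2f(s)=JMJ^T\succeq0.$$
So $M\succeq0$ and $\operatorname{tr}(GM)=g^T\sum c_ib_i=0$, which gives $M=0$.

Consequently $\sum c_iq(b_i)=0$ for every polynomial $q$ of degree at most two with $q(0)=0$. Fix $i$, and let $q$ be the product of the equations of two lines that pair up the other four points. A line meets an ellipse at most twice, so $q(b_i)\ne0$. Hence $c_i=0$ for every $i$, contradicting $\nu\ne0$. □

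### Proof of Lemma 3

(a) Put $\sigma=\sin\theta$ and $\delta_\pm=t\pm\cos\theta$. The points $b_i$ of the preceding proof are $(-\delta,\pm\sigma)/(\delta^2+\sigma^2)$ with $\delta\in\{\delta_-,\delta_+\}$. Such a point lies on the conic $AX^2+BY^2+X=0$ exactly when
$$\delta^3-A\delta^2+\sigma^2\delta-B\sigma^2=0.$$
Let $\delta_0=(1-t^2)/(2t)>0$, so that $\delta_-\delta_++\delta_0(\delta_-+\delta_+)=\sigma^2$. Choose $A=\delta_-+\delta_++\delta_0$ and $B=\delta_-\delta_+\delta_0/\sigma^2$. The cubic then has the roots $\delta_-,\delta_+,\delta_0$. Since $A,B>0$, the conic is an ellipse through $0$ and all $b_i$.

(b) We first find a parabola through the vertices. Take affine coordinates along the diagonals, scaled so that the vertices are $(\xi,0),(-1/\xi,0),(0,\zeta),(0,-1/\zeta)$ with $\xi,\zeta>0$. Both conics
$$(X\pm Y)^2+(1/\xi-\xi)X+(1/\zeta-\zeta)Y=1$$
pass through them. The linear part is nonzero, because the quadrilateral is not a parallelogram. It cannot be proportional to both $X+Y$ and $X-Y$. So at least one of the conics is a nondegenerate parabola.

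Return to Euclidean coordinates, and use a similarity to make this parabola $Y=-X^2$. For large $R$ let $s=(0,R)$ and $T(z)=z/(1-z/s)$. The map $T$ sends $s$ to $\infty$, sends $\infty$ to $(0,-R)$, and moves each vertex by $O(1/R)$.

We seek a conic
$$X^2+BXY+CY^2+DX+EY+F=0$$
through the images of the four vertices. At the original vertices, the functions $XY,X,Y,1$ equal $-X^3,X,-X^2,1$ at four distinct values of $X$. Their evaluation matrix is therefore nonsingular. So for large $R$ and every $C\in[0,2/R]$ there is a unique solution, continuous in $C$, with
$$(B,D,E,F)=(0,0,1,0)+O(1/R)\quad\text{uniformly in }C.$$

At $(0,-R)$ the left side of the conic equals $CR^2-R+O(1)$. This is negative at $C=1/(2R)$ and positive at $C=2/R$, so it vanishes at some $C$ between them. For that $C$ we have $B^2=O(R^{-2})<4C$. The conic has a positive definite quadratic part and contains the five points of $T(P)$, so it is an ellipse. □

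### Proof of Theorem 6

Let $P=\{a_1,\dots,a_4,\infty\}$ and $P_0=\{0,\infty,1,\omega,\omega^2\}$, where $\omega=e^{2\pi\mathrm i/3}$. The set $P_0$ is preserved by $z\mapsto\omega z$ and $z\mapsto1/z$. So there are essentially two choices for the point of $P_0$ that is sent to $\infty$.

- Keeping $\infty$ leaves an equilateral triangle with its centre.
- Sending $1$ to $\infty$ by $z\mapsto(1+z)/(1-z)$ leaves $\pm1,\pm\mathrm i/\sqrt3$, a rhombus with an angle of $60^\circ$.

Thus condition 3 says precisely that $P$ is Möbius equivalent to $P_0$. Clearly 2 implies 1.

*Condition 3 implies 2.* The set $P_0$ lifts to the two poles of $S^2$ and three equally spaced points $v_1,v_2,v_3$ on the equator. Write a point of $S^2$ as $(\xi,z)\in\mathbb R^2\times\mathbb R$, and put $g_j=-2v_j^T\xi$. The facet inequalities of the bipyramid are $\pm z+g_j\le1$. The two facets with index $j$ are those that omit $v_j$.

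By symmetry, assume $z\ge0$ and $g_1\ge g_2\ge g_3$. The point lies in the tangent cone at the south pole if $-z+g_1\le1$. It lies in the tangent cone at $v_1$ if $z+g_2\le1$. One of these holds, because $g_1+g_2=2v_3^T\xi\le2$. Corollary 2 now applies.

*Condition 1 implies 3.* By Lemma 2, no point is elliptic for $P$. The five points of $P$ do not lie on one circle or line, because the array is not collinear.

Suppose that four of them do. Sending the fifth to $\infty$ turns these four into a quadrilateral inscribed in a circle. Either it is a rectangle or it is not a parallelogram. In both cases Lemma 3 gives an elliptic point, a contradiction.

So no four of the lifts of $P$ to $S^2$ are coplanar, and their affine dependence has five nonzero coefficients. No point of a sphere is a convex combination of other points of it, so the signs split two against three. We may therefore label the points $N,S,v_1,v_2,v_3$ so that the open segment $NS$ crosses the interior of the triangle $v_1v_2v_3$.

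Stereographic projection from $v_1$ maps $NS$ and $v_2v_3$ to two crossing segments. They are the diagonals of a strictly convex quadrilateral, and by Lemma 3(b) they bisect each other.

Choose a complex coordinate with $N=\infty$ and $S=0$, and send $v_1$ to $\infty$ by $z\mapsto1/(z-v_1)$. The bisection reads
$$-\frac1{v_1}=\frac1{v_2-v_1}+\frac1{v_3-v_1},$$
that is, $v_1^2=v_2v_3$. The same argument applies at $v_2$ and $v_3$. Hence $v_1^3=v_2^3=v_3^3=v_1v_2v_3$. So $v_1,v_2,v_3$ are the three cube roots of one nonzero number, and $P$ is Möbius equivalent to $P_0$. □
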